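# BEYOND ISOLATED DIRECTIONS: THE INFORMATION OPERATOR SETS THE FINITE-SAMPLE COST OF EVERY VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian vector is seen through a fixed design of partial observations, repeated $r$ times. Recent work showed that the variance $\varepsilon$ along an isolated eigen-direction costs $O(1)$ repetitions if some instance observes its whole support, and $\Omega(\varepsilon^{-2})$ otherwise. We treat every identifiable design, every covariance and every direction. One estimator, knowing nothing about the covariance, attains the Cramér–Rao bound within a factor $1+\eta$ in every direction. Up to logarithms it needs $(1+\rho)/\eta^3$ repetitions, where $\rho$ is a matrix variance of the inverse information operator. No estimator improves the leading constant, and order $\rho/\delta^2$ repetitions are necessary to learn all variances at once to small relative accuracy $\delta$. There is no separate dependence on the condition number, and the guarantee can hold while the likelihood is still unbounded. When a whole subspace has variance $\varepsilon$, a direction in it costs exactly $\Theta(1)$, $\Theta(\varepsilon^{-1})$ or $\Theta(\varepsilon^{-2})$. A linear criterion decides which, and all three rates occur at identical coverage.

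## 1 INTRODUCTION

A joint model must get small variances right in relative terms, because they describe the constraints that the data nearly satisfy. With incomplete records, the price of doing so depends on how measurements are grouped. Anonymous (2026) proved this for an isolated eigenvalue $\varepsilon$ with known eigenvector. Designs with the same marginal and pairwise counts, their *coverage*, can need $O(1)$ or $\Omega(\varepsilon^{-2})$ repetitions.

That theorem concerns one direction in one family of covariances. For other targets the same paper gives Cramér–Rao bounds, attained as the sample size grows with the dimension and covariance held fixed. It does not say when this limit applies. The difficulty is circular: efficient estimation weights each record by its inverse covariance, so it needs the small variances that it is meant to estimate.

> Can one learner attain the information bound in every direction, and how many repetitions does it need? (Q)

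One can. Up to logarithms, it needs no more repetitions than are necessary to learn all the variances roughly.

**Contributions.** Theorem 1 gives finite-sample upper and lower bounds with universal constants. They have the same leading constant for each directional variance and for the whole covariance in relative Frobenius error. For the largest relative error over all directions they agree up to logarithms. The main step is a pilot estimator whose sample size depends on the covariance only through $\rho$ (Proposition 2). Theorem 3 replaces the dichotomy for an isolated direction by a trichotomy for shrinking subspaces, with matching bounds in each case.

## 2 RELATED WORK

**Co-observation.** The closest result is Theorem 2 of Anonymous (2026). Its Lemma A.1 extends the $\varepsilon^{-2}$ lower bound to a shrinking subspace that meets every observed row space trivially. Its Theorem 3(ii) gives the asymptotic likelihood risk under a uniform integrability assumption. We take the information operator and the repeated-design model from that paper.

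**Covariance estimation with missing values.** The bounds of Lounici (2014) and Cai & Zhang (2016) control absolute error through observation frequencies, and converting them to relative error costs a power of the condition number $\kappa$. Under the harder self-censoring mechanism, Bhattacharyya et al. (2025) reach relative Frobenius error $\delta$ in dimension $D$ from $\widetilde O(D^2\kappa^2/(\alpha\delta^2))$ samples, where each pair is seen with probability at least $\alpha$. Verchand et al. (2026) study relative operator-norm error under contamination, and allow several patterns under regularity conditions on the pattern family. Our bounds are specific to each design and covariance.

**Efficiency with estimated weights.** Weighted least squares for linear covariance models goes back to Anderson (1973). Zwiernik et al. (2017) analyse the likelihood of such models when the sample covariance is nonsingular. Berrett (2024) constructs efficient estimators of mean functionals from a complete sample supplemented by incomplete ones, under smoothness conditions. Baby et al. (2023) alternate between weights and coefficients in heteroscedastic regression. We need no complete sample, and a pattern may have far fewer records than variables.

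**Proof techniques.** We use selection by pairwise tests (Le Cam, 1973; Birgé, 1983), quadratic tests between convex sets of Gaussians (Juditsky & Nemirovski, 2016), and an encoding in the spirit of Ashtiani et al. (2020). The noise bound iterates the noncommutative Khintchine inequality (Haagerup & Pisier, 1993; Bandeira et al., 2025). The new step repeatedly halves the logarithm of the length of a candidate list, even when the candidates differ from the truth by arbitrarily large factors.

## 3 APPROACH: THE INVERSE INFORMATION OPERATOR AT FINITE SAMPLE SIZE

### 3.1 Designs, losses and costs

A design consists of matrices $H_1,\dots,H_n$ of full row rank, each with $D$ columns and at most $s$ rows. One repetition reveals $z_t=H_ta_t$ for independent $a_t\sim N(0,\Sigma)$, with $\Sigma\succ0$. We observe $r$ independent repetitions and put
$$N=rn,\qquad L=\log(3ND).$$
The design is assumed *identifiable*: a symmetric $\Delta$ with $H_t\Delta H_t^\top=0$ for all $t$ is zero. For coordinate patterns this says that every pair is observed together somewhere. An unknown regression mean with $q$ covariates can be projected out of the $r$ records of each $H_t$, leaving $r-q$ centred repetitions.

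Let $P_t$ project orthogonally onto the row space of $H_t\Sigma^{1/2}$. On symmetric matrices with the Frobenius inner product, define
$$\mathcal M(\Gamma)=\sum_tP_t\Gamma P_t,\qquad \|\Gamma\|_{\mathcal M}^2=\langle\Gamma,\mathcal M\Gamma\rangle=\sum_t\|P_t\Gamma P_t\|_F^2.$$
One repetition has Fisher information $\mathcal M/2$ for the perturbation $\Sigma^{1/2}(I+\Gamma)\Sigma^{1/2}$. Let $(B_j)$ be an orthonormal basis for $\|\cdot\|_{\mathcal M}$, so that $\mathcal M^{-1}=\sum_jB_j\langle B_j,\cdot\rangle$.

Estimators are symmetric matrices and may be randomised. Write $\|\cdot\|$ for the operator norm and $\mathcal E=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I$. For $v\ne0$, put $u=\Sigma^{1/2}v/|\Sigma^{1/2}v|$. We use three losses, each with a cost.

| Target | Loss | Cost |
|---|---|---|
| One variance | $\ell_v=1\wedge\big(v^\top\widehat\Sigma v/v^\top\Sigma v-1\big)^2$ | $\rho_v=\sum_j(u^\top B_ju)^2$ |
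| All variances at once | $\ell_{\rm op}=\sup_v\ell_v=1\wedge\Vert\mathcal E\Vert^2$ | $\rho=\rho_{\rm op}=\Vert\sum_jB_j^2\Vert$ |
| The whole covariance | $\ell_F=1\wedge\Vert\mathcal E\Vert_F^2$ | $\rho_F=\operatorname{tr}\mathcal M^{-1}$ |

The costs do not depend on the basis, and $1/n\le\rho_v\le\rho\le\rho_F$. The number $2\rho_v/r$ is the Cramér–Rao bound on relative variance with all covariance parameters free. For $n$ complete instances the three costs are $1/n$, $(D+1)/(2n)$ and $D(D+1)/(2n)$.

### 3.2 One estimator attains the bound in every direction

**Theorem 1** (The inverse operator sets the finite-sample risk)**.** There is a universal constant $C$ such that the following holds for every identifiable design, every $r$ and every $\eta\in(0,1/2]$.

**(i) Attainment.** There is an estimator, depending only on the design, $r$ and $\eta$, such that every $\Sigma\succ0$ with
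$$r\ \ge\ C\eta^{-3}L^3\min\{s,\ 1+\rho\}\tag{1}$$
satisfies
$$\mathbb E\ell_v\le(1+\eta)\frac{2\rho_v}{r}\ \ \text{for all }v\neq0,\qquad \mathbb E\ell_F\le(1+\eta)\frac{2\rho_F}{r},\qquad \mathbb E\ell_{\rm op}\le\frac{CL^2\rho}{r}.\tag{2}$$

**(ii) Optimality.** Fix $\Sigma\succ0$ and one of the losses $\ell_\star$. Every estimator satisfies
$$\sup_{(1-\eta)\Sigma\preceq\Sigma'\preceq(1+\eta)\Sigma}\mathbb E_{\Sigma'}\ell_\star\ \ge\ \Big(\frac{1-\eta}{1+\eta}\Big)^2\frac{2\rho_\star}{r+320\beta/\eta^2}.\tag{3}$$
The loss is evaluated at $\Sigma'$ and the costs at $\Sigma$. Here $\beta=\rho\log(2D)$ for $\ell_v$ and $\ell_{\rm op}$, and $\beta=\rho_F$ for $\ell_F$.

So once $r\ge C\eta^{-3}L^3(1+\rho)$, the upper and lower bounds for every directional variance are both $(1+O(\eta))\,2\rho_v/r$.

The theorem also identifies $\rho$ as a sample cost. For $\mathbb E\ell_{\rm op}\le\delta^2$, it suffices that $r\ge CL^3(1+\rho/\delta^2)$. Conversely, let $\delta^2\le c/\log(2D)$ for a small universal $c$. Then (3) with $\eta=1/2$ forces $r\ge\rho/(9\delta^2)$, even for a learner that knows the covariance within a constant factor.

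Proof idea: weighted least squares on fresh data is unbiased, and its variance is nearly optimal when its weights are nearly right in operator norm. The lower bound applies the van Trees inequality to a prior shaped like $\mathcal M^{-1}$. Proof in Appendix C.

### 3.3 Good weights cost little more than a rough estimate

When $r$ is well above $s$, each pattern's sample covariance supplies its weight. Below $s$, the sample covariances of the largest patterns are singular and the patterns must be pooled. Let $d(W,W')=\|\log(W^{-1/2}W'W^{-1/2})\|$ be the Thompson metric, so that $d(W,W')\le x$ means $e^{-x}W\preceq W'\preceq e^xW$.

**Proposition 2** (A pilot without a condition number)**.** There is an estimator $W$ using $r_1\le r$ repetitions with the following property. Whenever $r_1\ge C(1+\rho)L^3$, it satisfies $d(W,\Sigma)\le1/20$ with probability at least $1-CLe^{-5L}$.

Proof idea: guessing the whitened data produces a list of $e^{O(NDL)}$ covariances, one of them close to $\Sigma$. From any such list of length $e^R$, tests select a matrix whose error, summed over instances, is $O(R)$. Each observed direction carries little of the total information. The selected matrix and a fresh batch therefore generate a new list of length $e^{R/2}$. After $O(L)$ rounds, selection itself is accurate. Proof in Appendix B.

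### 3.4 A shrinking subspace has exactly three sample costs

Let $\Sigma_0\succeq0$ have kernel $V\neq\{0\}$, and let $\Sigma_\varepsilon=\Sigma_0+\varepsilon\Pi_V$, with $\Pi_V$ the orthogonal projector. Put $E_t=\operatorname{row}(H_t)$ and $V_t=V\cap E_t$. For subspaces write $X\cdot Y=\operatorname{span}\{xy^\top+yx^\top:x\in X,\ y\in Y\}$, and define
$$\mathcal A_0=\sum_tV_t\cdot V_t\ \subseteq\ \mathcal A_1=\sum_tV_t\cdot E_t\ \subseteq\ \mathcal A_2=\sum_tE_t\cdot E_t.$$
By identifiability, $\mathcal A_2$ contains every symmetric matrix.

**Theorem 3** (Three sample costs)**.** Fix the design, $\Sigma_0$ and a unit $v\in V$. Let $\alpha$ be the least index with $vv^\top\in\mathcal A_\alpha$. For $0<\varepsilon\le1$ and $0<\delta\le\delta_0$, the least $r$ at which some estimator has $\mathbb E\ell_v\le\delta^2$ throughout $\frac12\Sigma_\varepsilon\preceq\Sigma\preceq2\Sigma_\varepsilon$ is
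$$\Theta(\varepsilon^{-\alpha}\delta^{-2}).$$
The constants and $\delta_0>0$ depend only on the design, $\Sigma_0$ and $v$. The estimator of Theorem 1 attains this order without knowing $\Sigma_0$, $\varepsilon$ or $v$.

If $\dim V=1$, each $V_t$ is $V$ or zero. Then $\alpha=0$ when some $E_t$ contains $v$, and $\alpha=2$ otherwise, which is the dichotomy of Anonymous (2026). Proof in Appendix D.

## 4 EXAMPLES AND ANALYSIS

### 4.1 All three costs occur at identical coverage

Take $x=e_1-e_2$, $y=e_3-e_4$, $V=\operatorname{span}(x,y)\subset\mathbb R^4$ and $v=(x+y)/2$. Each design below observes every variable six times and every pair twice.

| Design | Cost at fixed accuracy |
|---|---|
| All four variables twice; each variable alone four times | $\Theta(1)$ |
| Each triple once; each variable alone three times | $\Theta(\varepsilon^{-1})$ |
| Each pair twice | $\Theta(\varepsilon^{-2})$ |

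In the first design $\mathcal A_0=V\cdot V$. In the second, $\mathcal A_0=\operatorname{span}(xx^\top,yy^\top)$ and $\mathcal A_1=V\cdot\mathbb R^4$. In the third, every matrix of $\mathcal A_1$ has zero $(1,3)$ entry.

Observing the support is also unnecessary for bounded cost. Take $V=(1,1,1)^\perp\subset\mathbb R^3$ and observe the three pairs. The three squared contrasts span $V\cdot V$, so $\alpha=0$ for every unit $v\in V$, including those supported on all three variables. Anonymous (2026) notes this effect informally for an equicorrelated example.

### 4.2 Efficiency can begin before the likelihood has a maximum

Let $D\ge3$, let $v$ be a unit vector, and let $\Sigma=I-(1-\varepsilon)vv^\top$ with $0<\varepsilon\le1$. One repetition holds one complete instance and $m=\lceil D/\varepsilon\rceil$ copies of each pair. Since $\Sigma\preceq I$,
$$\|\Gamma\|_{\mathcal M}^2\ge\|\Gamma\|_F^2+m\|\Sigma^{1/2}\Gamma\Sigma^{1/2}\|_F^2.$$
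Thus $\mathcal M$ dominates the operator equal to $1$ on $vv^\top$ and to $D$ on its orthogonal complement. It follows that $\rho\le1+(D+1)/(2D)\le2$. For fixed $\eta$, Theorem 1 applies with $O(\log^3(D/\varepsilon))$ complete instances.

For $r<D$ the likelihood is almost surely unbounded. Choose a unit $w$ with no zero entry that is orthogonal to all complete records. Along $I-(1-t)ww^\top$ with $t\downarrow0$, the density of the complete records diverges while every pair marginal stays nonsingular.

### 4.3 Scope

The results concern Gaussian data and identifiable designs fixed in advance. The pilot of Proposition 2 searches exponentially long lists, and we make no claim about its running time. When $r\ge C\eta^{-3}L^3s$, the estimator needs only sample covariances and one linear system. Condition (1) is sufficient, and a particular direction can become efficient sooner. For $\ell_{\rm op}$, a factor $L^2$ separates (2) from (3).

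## 5 CONCLUSION

The inverse information operator gives both the risk of a design and a sample size at which that risk is attained. Its quadratic form sets the cost of one variance, its matrix variance the cost of all variances together, and its trace the cost of the whole covariance. Beyond isolated eigenvalues, the rate depends on whether the target can be assembled from observed products with low-variance factors.

## REFERENCES

T. W. Anderson. Asymptotically efficient estimation of covariance matrices with linear structure. *Annals of Statistics*, 1973.

Anonymous. Beyond coverage: Which observations share an instance decides what a joint model can learn. Under review at ICLR 2027, 2026.

H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *Journal of the ACM*, 2020.

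D. Baby, A. Das, D. Nagaraj, and P. Netrapalli. Near optimal heteroscedastic regression with symbiotic learning. arXiv:2306.14288, 2023.

A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468, 2025.

T. B. Berrett. Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729, 2024.

A. Bhattacharyya, C. Daskalakis, T. Gouleakis, and Y. Wang. Learning high-dimensional Gaussians from censored data. arXiv:2504.19446, 2025.

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1983.

T. T. Cai and A. Zhang. Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. *Journal of Multivariate Analysis*, 2016.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

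U. Haagerup and G. Pisier. Bounded linear operators between $C^*$-algebras. *Duke Mathematical Journal*, 1993.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

A. Juditsky and A. Nemirovski. Hypothesis testing via affine detectors. *Electronic Journal of Statistics*, 2016.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1973.

K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 2014.

A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the AMS*, 1986.

G. Pisier. *Introduction to Operator Space Theory*. Cambridge University Press, 2003.

J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

K. A. Verchand, A. Pensia, S. Haque, and R. Kuditipudi. High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712, 2026.

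R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

P. Zwiernik, C. Uhler, and D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. *Journal of the Royal Statistical Society B*, 2017.

# A PROOFS FOR WEIGHTED LEAST SQUARES

This appendix lists the cited inequalities and bounds the error of a fit with given weights.

## A.1 Conventions and cited inequalities

The letter $C$ denotes universal constants, $g$ and $g'$ are standard Gaussian vectors, and $\gamma=e^{-5L}$.

- **Khintchine** (Pisier, 2003, §9.8). For $q\ge2$, the $L^q$ norm of the Schatten $q$-norm of $\sum g_iA_i$ is at most $C\sqrt q$ times the larger of the Schatten $q$-norms of the block row and the block column formed by the $A_i$.
- **Gaussian series** (Tropp, 2015). For symmetric $D\times D$ matrices, $\mathbb E\|\sum g_iA_i\|\le(2\log(2D)\|\sum A_i^2\|)^{1/2}$.
- **Matrix Chernoff** (Tropp, 2015). Take independent positive semidefinite $p\times p$ matrices of norm at most $b$, whose sum has mean $\succeq\mu I$. Their sum is $\succeq\mu I/2$ except with probability at most $pe^{-\mu/(8b)}$.
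- **Dual Sudakov** (Pajor & Tomczak-Jaegermann, 1986). For any norm $\|\cdot\|_*$ on $\mathbb R^p$, a Euclidean ball of radius $x$ is covered by at most $\exp(C(x\,\mathbb E\|g\|_*/y)^2)$ balls of $\|\cdot\|_*$-radius $y$.
- **Hypercontractivity** (Janson, 1997). For $q\ge2$, the $L^q$ norm of a quadratic polynomial in $g$ is at most $q-1$ times its $L^2$ norm.

A *batch* consists of $k\le r$ whole repetitions. In Appendices A and B, $t$ ranges over the instances of a batch, and $\mathcal M$ and $B_j$ belong to that batch. Thus $\|\sum B_j^2\|=\rho/k$. We write $W_t=H_tWH_t^\top$, and $\rho(W)$ for the cost at covariance $W$.

The losses, costs, distances and fits respect the change of variables $a\mapsto Ta$, $H_t\mapsto H_tT^{-1}$, $W\mapsto TWT^\top$. They also respect invertible row operations on each $H_t$. In any calculation we may therefore take one chosen covariance to be $I$ and the rows of each $H_t$ to be orthonormal. In the rest of this appendix, $\Sigma=I$ and $\rho/k\le\sigma^2$.

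## A.2 Consequences of a small matrix variance

For a unit $u$, put $S_l=(ue_l^\top+e_lu^\top)/2$. If $\mathcal Q=\sum_jC_j\langle C_j,\cdot\rangle$ with $C_j$ symmetric, then $u^\top(\sum_jC_j^2)u=\sum_l\langle S_l,\mathcal QS_l\rangle$. Hence
$$\mathcal Q\preceq\mathcal M^{-1}\quad\Longrightarrow\quad\sum_jC_j^2\preceq\sigma^2I.\tag{4}$$

**Lemma A.1.** (a) $\|\Gamma\|\le\sigma\|\Gamma\|_{\mathcal M}$. (b) A centred symmetric Gaussian matrix $G$ with covariance operator $\preceq\mathcal M^{-1}$ has $\mathbb E\|G\|\le\sigma\sqrt{2\log(2D)}$. (c) $\sum_tP_t\succeq\frac{D}{4\sigma^2}I$.

*Proof.* For (a), write $\Gamma=\sum x_jB_j$. Cauchy–Schwarz gives $|\Gamma u|\le|x|(\sum|B_ju|^2)^{1/2}\le\sigma|x|$. Part (b) follows from (4) and the Gaussian series bound. For (c), $\|S_l\|_F^2\ge1/2$ and $\|P_tS_lP_t\|_F\le|P_tu|$. Therefore
$$\sigma^2\ge\sum_l\langle S_l,\mathcal M^{-1}S_l\rangle\ge\sum_l\frac{\|S_l\|_F^4}{\|S_l\|_{\mathcal M}^2}\ge\frac{D}{4\sum_t|P_tu|^2}.\qquad\square$$

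**Lemma A.2.** Let $\sigma\le1$, $0\preceq\mathcal Q\preceq\mathcal M^{-1}$ and $0\preceq K_t\preceq P_t$. Put $X=\mathcal Q\big(\sum_tK_t(a_ta_t^\top-I)K_t\big)$. With $q=5L$, we have $(\mathbb E\|X\|^q)^{1/q}\le CL\sigma$. In particular, $\|X\|\le CL\sigma$ with probability at least $1-\gamma$.

*Proof.* By Jensen's inequality we may replace $I$ by an independent copy $a_t'a_t'^\top$. The difference $aa^\top-a'a'^\top$ is the symmetric part of $(a+a')(a-a')^\top$, whose factors are independent. So the moment is at most twice that of
$$\sum_{t,i,l}g_{ti}g'_{tl}A_{til},\qquad A_{til}=\tfrac12\mathcal Q\big(K_t(e_ie_l^\top+e_le_i^\top)K_t\big).$$
Apply Khintchine in $g'$ and then in $g$. The resulting block matrices have rank at most $ND^2\le e^{2L}$, so their Schatten $q$-norms are within a constant of their operator norms. The moment is thus at most
$$Cq\max\Big\{\Big\|\sum_{t,i,l}A_{til}^2\Big\|^{1/2},\ \max_t\big\|[A_{til}]_{i,l}\big\|\Big\}.$$
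For symmetric $S$,
$$\sum_{t,i,l}\langle A_{til},S\rangle^2=\sum_t\|K_t\mathcal Q(S)K_t\|_F^2\le\langle S,\mathcal{QMQ}S\rangle\le\langle S,\mathcal M^{-1}S\rangle,$$
because $0\preceq\mathcal M^{1/2}\mathcal Q\mathcal M^{1/2}\preceq I$. By (4), the first term in the maximum is at most $\sigma$.

Next write $\mathcal Q=\sum C_j\langle C_j,\cdot\rangle$. Then $[A_{til}]_{i,l}=\sum_j(K_tC_jK_t)\otimes C_j$, whose norm is at most $\|\sum C_j\otimes C_j\|$. This is at most $\sigma^2$, by (4) and $\pm2C_j\otimes C_j\preceq C_j^2\otimes I+I\otimes C_j^2$. Markov's inequality gives the tail bound. $\square$

## A.3 The fit

Given positive definite weights $\Omega_t$, define
$$K_t=H_t^\top\Omega_t^{-1}H_t,\qquad\mathcal I(\Delta)=\sum_tK_t\Delta K_t,\qquad\widehat\Sigma=\mathcal I^{-1}\Big(\sum_tK_ta_ta_t^\top K_t\Big).\tag{5}$$
The fit uses only observed data, since $K_ta_t=H_t^\top\Omega_t^{-1}z_t$. It is unbiased and is unchanged by a common rescaling of the weights. For $\Omega_t=W_t$ we write $\mathcal I_W$ and $\widehat\Sigma_W$.

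**Lemma A.3.** Suppose $\Sigma_t\preceq\Omega_t\preceq A\Sigma_t$ for all $t$. Then the covariance operator of $\widehat\Sigma$ is $\preceq2A^2\mathcal M^{-1}$. If $\sigma\le1$, the bounds of Lemma A.2 hold for $A^{-2}(\widehat\Sigma-I)$.

*Proof.* We have $P_t/A\preceq K_t\preceq P_t$, so $\mathcal I\succeq\mathcal M/A^2$. With $Z=\mathcal I^{-1}S$,
$$\operatorname{Var}\langle S,\widehat\Sigma\rangle=2\sum_t\|K_tZK_t\|_F^2\le2\langle Z,\mathcal IZ\rangle=2\langle S,\mathcal I^{-1}S\rangle.$$
For the second claim take $\mathcal Q=A^{-2}\mathcal I^{-1}$. $\square$

# B PROOFS FOR THE PILOT

This appendix proves Proposition 2. Fix $\tau=1/100$ and $\sigma^2=c_0/L^2$. The universal constant $c_0$ is chosen sufficiently small, and the constants $C$ in Lemmas B.1–B.4 do not depend on it. Every batch has the same number $k$ of repetitions, and we assume $\rho(\Sigma)/k\le\sigma^2$.

Call $W\succ0$ *admissible* if $\rho(W)/k\le2\sigma^2$. The learner can check this condition. Every $W$ with $d(W,\Sigma)\le\tau$ is admissible. To see this, take $\Sigma=I$ and $G_W\sim N(0,\mathcal I_W^{-1})$. Then $\mathcal I_W\succeq e^{-2\tau}\mathcal M$, and (4) gives
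$$\frac{\rho(W)}k=\sup_{x\ne0}\frac{\mathbb E|W^{-1/2}G_Wx|^2}{x^\top Wx}\le e^{4\tau}\sigma^2.$$

An *$R$-list* is a set of at most $e^R$ admissible matrices, one of which is within distance $\tau$ of $\Sigma$. Whenever we construct candidates, we discard the inadmissible ones.

## B.1 A first list

**Lemma B.1.** One batch yields a $CNDL$-list with probability at least $1-\gamma$.

*Proof.* Put $\nu=\tau/(10\sqrt N)$. Take a $\nu$-net of the ball of radius $2\sqrt D$ in $\mathbb R^D$, of size at most $(1+4\sqrt D/\nu)^D$. A *code* is a set $S$ of instances together with a net point $\bar x_t$ for each $t\in S$. There are at most $e^{CNDL}$ codes. For each code, look for an invertible $T$ and vectors $x_t'$ with
$$|x_t'-\bar x_t|\le\nu,\qquad H_tTx'_t=z_t\qquad(t\in S).$$
If a solution exists, list $TT^\top$ for one solution. The conditions are semialgebraic, so the choice can be made measurably.

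Let $x_t=\Sigma^{-1/2}a_t$. Consider the code with $S=\{t:|x_t|^2\le4D\}$ and $|\bar x_t-x_t|\le\nu$. It has the solution $T=\Sigma^{1/2}$. Any solution, written $T=\Sigma^{1/2}(I+\Theta)$, satisfies $P_t\Theta x_t=P_t(I+\Theta)(x_t-x'_t)$. Hence
$$\sum_{t\in S}|P_t\Theta x_t|^2\le4N\nu^2(1+\|\Theta\|)^2.\tag{6}$$

Put $M=\sum_tP_t$. By Lemma A.1(c), the independent matrices
$$\mathbf 1_{t\in S}\,(M^{-1/2}P_tM^{-1/2})\otimes x_tx_t^\top$$
have norm at most $16\sigma^2$. Their sum has mean $\Pr(\chi^2_{D+2}\le4D)\,I\succeq I/4$. By matrix Chernoff it is $\succeq I/8$, except with probability at most $D^2e^{-1/(512\sigma^2)}\le\gamma$.

On this event, for every $\Theta$, the left side of (6) is at least $\operatorname{tr}(\Theta^\top M\Theta)/8\ge\|\Theta\|^2$. So $\|\Theta\|\le\tau/4$, which gives $d(TT^\top,\Sigma)\le\tau$. $\square$

## B.2 Selection from a list

For $F,F'\succ0$, let $\lambda_{ti}$ be the eigenvalues of $F_t^{-1}F'_t$. Define twice the Bhattacharyya distance of a batch by
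$$h(F,F')=\sum_t\Big[\log\det\tfrac{F_t+F'_t}2-\tfrac12\log\det F_t-\tfrac12\log\det F'_t\Big]=\sum_{t,i}\phi(\lambda_{ti}),$$
where $\phi(\lambda)=\log\cosh(\frac12\log\lambda)$. Call $W$ *$R$-near* if it is admissible and there are $F,F'$ with
$$d(F,W)\le\tau,\qquad d(F',\Sigma)\le2\tau,\qquad h(F,F')\le24R.\tag{7}$$

**Lemma B.2.** Let $R\ge L$. An $R$-list and a fresh batch yield an $R$-near matrix with probability at least $1-\gamma$.

*Proof.* Closed Thompson balls are compact and convex. For each unordered pair of list members, let $(F,F')$ minimise $h$ over the product of their balls of radius $\tau$, with minimum $h_*$. Compare the two members by the likelihood-ratio test between $F$ and $F'$ with threshold one. We show that the test errs with probability at most $e^{-h_*/4}$ when $\Sigma$ lies in either ball. By symmetry, suppose it lies in the first.

In instance $t$ choose coordinates with $F_t=I$, $F'_t=\Lambda_t$ diagonal and $\Sigma_t=I+X_t$. Then $\|X_t\|\le e^{2\tau}-1\le1/4$. Put $T_t=(\Lambda_t-I)(\Lambda_t+I)^{-1}$. Writing $p_F$ for the density of the batch, a Gaussian integral gives
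$$\log\mathbb E_\Sigma\sqrt{p_{F'}/p_F}=-\tfrac12h_*-\tfrac12\sum_t\log\det(I-X_tT_t).$$

The derivative of $h(\cdot,F')$ at $F$ towards $\Sigma$ is $-\frac12\sum_t\operatorname{tr}(X_tT_t)$. It is nonnegative by minimality. The power series of the logarithm gives $-\log\det(I-Y)\le\operatorname{tr}Y+\|Y\|_F^2$ for $\|Y\|\le1/4$. Finally, $\tanh^2x\le2\log\cosh x$ gives $\sum_t\|T_t\|_F^2\le2h_*$. The display is therefore at most $-h_*/2+h_*/16$, and Markov's inequality proves the error bound.

Select any member that wins all its comparisons with $h_*>24R$. A member $W^*$ within $\tau$ of $\Sigma$ qualifies, except with probability at most $e^Re^{-6R}\le\gamma$. Two qualifying members must have $h_*\le24R$, since they cannot both win their comparison. Comparing the selected member with $W^*$ gives (7). $\square$

## B.3 Few upper bounds suffice

**Lemma B.3.** Suppose $R\geq 1$ and $\log(2+R)\le CL$. From an $R$-near $W$ one can construct, without data, at most $e^{R/8}$ positive definite matrices, one of which satisfies
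$$\Sigma\preceq U\preceq3(W+\Sigma).\tag{8}$$
If $R\le16L$, then $d(W,\Sigma)\le5\tau$.

*Proof.* Take $W=I$, and let $P_t$ and $\mathcal M$ be evaluated at $W$. By admissibility, Lemma A.1 holds with $2\sigma^2$ in place of $\sigma^2$. Define
$$\Phi(X)=\sum_t\log\det\big(I+(P_tXP_t)^2\big),\qquad\Delta=F'-F.$$
The singular values of $H_t\Delta H_t^\top$ are at most twice the numbers $|\lambda_{ti}-1|$, taken in order. Also $\log(1+4(\lambda-1)^2)\le C\phi(\lambda)$ for all $\lambda>0$: both sides are quadratic at $1$ and logarithmic at infinity, and the left side is bounded near $0$. So $\Delta$ lies in the known set $\mathcal D=\{X:\Phi(X)\le CR\}$, which also contains $0$.

Singular values satisfy $s_{2i}(X-Y)\le s_{2i-1}(X-Y)\le s_i(X)+s_i(Y)$. Moreover $\log(1+(x+y)^2)\le2\log(1+x^2)+2\log(1+y^2)$. Hence $\Phi(X-Y)\le4\Phi(X)+4\Phi(Y)$. Since $y/\log(1+y)$ is increasing,
$$X\in\mathcal D-\mathcal D,\ \ \|X\|\le x\quad\Longrightarrow\quad\|X\|_{\mathcal M}^2\le\frac{CRx^2}{\log(1+x^2)}.\tag{9}$$
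Taking $x=\|X\|$ and using Lemma A.1(a), we obtain
$$\log\big(1+(\operatorname{diam}\mathcal D)^2\big)\le C\sigma^2R,\tag{10}$$
with the diameter measured in operator norm.

By (9), dual Sudakov and Lemma A.1(b), a subset of $\mathcal D$ of diameter at most $x$ splits into at most
$$\exp\big(C\sigma^2LR/\log(1+x^2)\big)$$
subsets of diameter at most $x/2$. Apply this successively at $x=2^j\tau$, from the scale given by (10) down to $j=1$. There are at most $C(1+R)$ scales, so
$$\sum_j\frac1{\log(1+4^j\tau^2)}\le C\log(2+R)\le CL.$$
Thus $\mathcal D$ has a $\tau$-net of size at most $e^{C\sigma^2L^2R}\le e^{R/8}$.

For each net point $\Delta'$, output $U=2(2W+\Delta')$ if it is positive definite. When $\|\Delta'-\Delta\|\le\tau$, the matrix
$$2W+\Delta'=W+F'+(W-F)+(\Delta'-\Delta)$$
lies between $0.97(W+\Sigma)$ and $1.03(W+\Sigma)$. This proves (8).

If $R\le16L$, (10) gives $\|\Delta\|\le\tau$ for small $c_0$. Then $d(W,F')\le3\tau$, so $d(W,\Sigma)\le5\tau$. $\square$

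## B.4 An upper bound generates a shorter list

**Lemma B.4.** Let $W$ be $R$-near and let $U$ satisfy (8). Compute $\widehat\Sigma_U$ on a fresh batch, and draw $G_U\sim N(0,\mathcal I_U^{-1})$ independently. With probability at least $1-2\gamma$ over the batch,
$$\Pr_{G_U}\big(\widehat\Sigma_U+G_U\succ0\ \text{ and }\ d(\widehat\Sigma_U+G_U,\Sigma)\le\tau\big)\ge\tfrac12e^{-R/8}.$$

*Proof.* Now take $\Sigma=I$, with $P_t$ and $\mathcal M$ evaluated at $\Sigma$. The matrices $K_t$ built from $U$ satisfy $0\preceq K_t\preceq P_t$. Let $(\kappa_{ti},u_{ti})$ be their eigenpairs on the range of $P_t$.

*Step 1: the weights lose information in few directions.* The numbers $1/\kappa_{ti}$ are the eigenvalues of $\Sigma_t^{-1}U_t$. By (7), (8) and the min–max principle, they can be ordered so that $1/\kappa_{ti}\le3+6/\lambda_{ti}$. With $\log_+=\max(\log,0)$, this gives
$$\sum_{t,i}\log_+\frac1{18\kappa_{ti}}\le\sum_{t,i}\log_+\frac1{2\lambda_{ti}}\le Ch(F,F')\le CR.$$

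Choose the $\mathcal M$-orthonormal basis $(B_j)$ so that it also diagonalises the quadratic form of $\mathcal I_U$. Its diagonal entries are
$$\theta_j=\langle B_j,\mathcal I_UB_j\rangle=\sum_{t,i,l}\kappa_{ti}\kappa_{tl}(u_{ti}^\top B_ju_{tl})^2.$$
For each $j$, the weights $(u_{ti}^\top B_ju_{tl})^2$ sum to $\|B_j\|_{\mathcal M}^2=1$. Jensen's inequality for the convex function $f(x)=\log_+(1/(324x))$ gives
$$\sum_jf(\theta_j)\le2\sum_{t,i}\Big(\log_+\frac1{18\kappa_{ti}}\Big)\sum_j|B_ju_{ti}|^2\le C\sigma^2R.$$
Put $\theta_0=10^{-3}$ and $J=\{j:\theta_j<\theta_0\}$. On $J$ we have $f(\theta_j)\ge1+\log(\theta_0/\theta_j)$. Therefore
$$|J|+\sum_{j\in J}\log(\theta_0/\theta_j)\le C\sigma^2R.\tag{11}$$

*Step 2: the fit is accurate outside those directions.* Let $Y=\sum_tK_t(a_ta_t^\top-I)K_t$. Since $\mathcal I_U^{-1}=\sum_j\theta_j^{-1}B_j\langle B_j,\cdot\rangle$,
$$\widehat\Sigma_U-I=\mathcal QY+Z,$$
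where
$$\mathcal Q=\sum_{j\notin J}\theta_j^{-1}B_j\langle B_j,\cdot\rangle,\qquad Z=\sum_{j\in J}\theta_j^{-1/2}\zeta_jB_j,\qquad\zeta_j=\theta_j^{-1/2}\langle B_j,Y\rangle.$$
As $\theta_0\mathcal Q\preceq\mathcal M^{-1}$, Lemma A.2 gives $\|\mathcal QY\|\le CL\sigma\le\tau/4$, except with probability $\gamma$.

Each $\zeta_j$ is a centred Gaussian quadratic with variance $2\theta_j^{-1}\sum_t\|K_tB_jK_t\|_F^2\le2$. Put $|\zeta|^2=\sum_{j\in J}\zeta_j^2$. Hypercontractivity and the triangle inequality bound its $L^{q/2}$ norm by $2q^2|J|$. Taking $q=5L$ gives $|\zeta|^2\le CL^2|J|$, except with probability $\gamma$. Fix a batch on which both bounds hold.

*Step 3: the random draw corrects those directions often enough.* Write $G_U=\sum_j\theta_j^{-1/2}g_jB_j$. Shifting a symmetric set by $\zeta$ multiplies its standard Gaussian measure by at least $e^{-|\zeta|^2/2}$, as one sees by averaging the shifts by $\zeta$ and $-\zeta$. For $\theta<\theta_0$, the density of $N(0,1/\theta)$ is everywhere at least $\sqrt{\theta/\theta_0}$ times that of $N(0,1/\theta_0)$. Hence
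$$\Pr(\|G_U+Z\|\le\tau/4)\ge e^{-|\zeta|^2/2}\prod_{j\in J}\sqrt{\theta_j/\theta_0}\ \Pr(\|G'\|\le\tau/4),$$
where $G'=\sum_j\max(\theta_j,\theta_0)^{-1/2}g_jB_j$.

Lemma A.1(b) gives $\mathbb E\|G'\|\le C\sigma\sqrt L\le\tau/8$, so the last probability is at least $1/2$. By (11), the whole product is at least $\frac12e^{-C\sigma^2L^2R}\ge\frac12e^{-R/8}$. On this event $\|\widehat\Sigma_U+G_U-I\|\le\tau/2$, which proves the claim. $\square$

## B.5 Proof of Proposition 2

Let $R_0=16L\cdot2^m$, with $m\ge0$ the least integer for which $R_0$ exceeds the bound of Lemma B.1. Then $m\le CL$ and $\log(2+R_0)\le CL$. Form $2m+2$ batches of $k=\lfloor r_1/(2m+2)\rfloor$ repetitions each. The hypothesis on $r_1$, with a large enough constant, gives $k\ge1$ and $\rho/k\le\sigma^2$.

The first batch gives an $R_0$-list. Given an $R$-list with $16L<R\le R_0$, do the following.

1. Select an $R$-near matrix using one batch (Lemma B.2).
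2. Construct the at most $e^{R/8}$ matrices $U$ of Lemma B.3.
3. On one more batch, compute every $\widehat\Sigma_U$. For each, draw $\lfloor e^{3R/8}\rfloor$ independent candidates $\widehat\Sigma_U+G_U$.

This produces at most $e^{R/2}$ candidates. Conditionally on the past, apply Lemma B.4 to one $U$ satisfying (8). On a batch for which its conclusion holds, all draws miss with probability at most $\exp(-e^{R/4}/4)\le\gamma$. So the round yields an $R/2$-list, except with probability at most $4\gamma$.

After $m$ rounds we have a $16L$-list. Selection on the last batch and the last claim of Lemma B.3 give $d(W,\Sigma)\le5\tau=1/20$. If any step has no output, return $I$. The total failure probability is at most $(4m+2)\gamma$. No step uses the value of $\rho(\Sigma)$. $\square$

# C PROOF OF THEOREM 1

This appendix combines the pilot with the fit and then proves the lower bound. From here on, $\mathcal M$ and $B_j$ again refer to one repetition.

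## C.1 Attainment

Put $r_1=\lfloor\eta r/16\rfloor$. We first construct weights with
$$(1-\eta/50)\Sigma_t\preceq\Omega_t\preceq(1+\eta/50)\Sigma_t\qquad\text{for all }t.\tag{12}$$

If $r_1\ge C_1(s+L)/\eta^2$, for a large universal $C_1$, use the sample covariance of each pattern over $r_1$ repetitions. Its relative operator-norm error is at most $C(\sqrt{(s+x)/r_1}+(s+x)/r_1)$ with probability at least $1-2e^{-x}$ (Vershynin, 2018, §4.7). Taking $x=7L$ and a union bound gives (12), except with probability $\gamma$.

Otherwise, provided the constant in (1) is large enough, the minimum there must be $1+\rho$. Run Proposition 2 on $r_1$ repetitions, and compute $\widetilde\Sigma=\widehat\Sigma_W$ on $r_1$ further repetitions. By Lemma A.3, its relative operator-norm error is at most $CL\sqrt{\rho/r_1}\le\eta/50$. Put $\Omega_t=\widetilde\Sigma_t$, using arbitrary positive definite weights if $\widetilde\Sigma$ is not positive definite.

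In either case, (12) fails with probability at most $CL\gamma$. This is at most $\eta/N$, because $\gamma\le N^{-5}$ and (1) gives $CL\le N$ and $1/\eta\le N$. Each loss is at most one and each cost is at least $1/n$. So failure contributes at most $\eta\rho_\star/r$ to the risk.

Return the fit (5) on the remaining $r-2r_1\ge(1-\eta/8)r$ repetitions. Conditionally on weights satisfying (12), Lemma A.3 applies after rescaling, with $A=(50+\eta)/(50-\eta)$. For $\ell_v$ and $\ell_F$, the conditional risk is at most
$$\frac{A^2}{1-\eta/8}\cdot\frac{2\rho_\star}r\le(1+\eta/4)\frac{2\rho_\star}r.$$
Adding the failure term proves the first two bounds of (2). The third follows from the moment bound of Lemma A.3 when $\rho\le r-2r_1$, and from $\ell_{\rm op}\le1$ otherwise. $\square$

## C.2 Optimality

We use the van Trees inequality in the following form (Gill & Levit, 1995). Let a smooth model have Fisher information $\preceq aI$ on the support of a prior. Let the prior density have a compactly supported Lipschitz square root and Fisher information $\preceq a'I$. Then every estimator of $w^\top\vartheta$ has Bayes squared error at least $|w|^2/(a+a')$.

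Take $\Sigma=I$ and put $G(x)=\sum_jx_jB_j$. Let $\|\cdot\|_*$ be the Frobenius norm for $\ell_F$ and the operator norm otherwise. Put $b=\sqrt{32\beta}$. Then $\mathbb E\|G(g)\|_*\le b/4$, and $x\mapsto\|G(x)\|_*$ is $b/4$-Lipschitz. For the operator norm these facts follow from Lemma A.1. For the Frobenius norm they follow from $\sum_j\|B_j\|_F^2=\rho_F$.

Give $x$ a density proportional to $e^{-|x|^2/2}\psi(x)^2$, where $\psi(x)=(1-\|G(x)\|_*/b)_+$. We have $\mathbb E\psi(g)^2\ge9/16$ and $|\nabla\psi|\le1/4$. The Fisher information of this density in a unit direction $e$ is
$$\frac{\mathbb E\big(2\partial_e\psi(g)-\langle g,e\rangle\psi(g)\big)^2}{\mathbb E\psi(g)^2}\le\frac{16}9\Big(\frac12+2\Big)\le5.$$

Set $\vartheta=\eta x/b$, $\Gamma=G(\vartheta)$ and $\Sigma'=I+\Gamma$. Then $\|\Gamma\|_*\le\eta$, and the prior information about $\vartheta$ is at most $160\beta/\eta^2$. Since $\Sigma'\succeq(1-\eta)I$, the information in the data is at most $r/(2(1-\eta)^2)$. Every estimator of $\langle S,\Gamma\rangle$ therefore has Bayes squared error at least
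$$\frac{2(1-\eta)^2\langle S,\mathcal M^{-1}S\rangle}{r+320\beta/\eta^2}.\tag{13}$$

We apply (13) to three targets.

- For $\ell_v$, take the scalar $u^\top\Gamma u$.
- For $\ell_{\rm op}$, take the vector $\Gamma u$, with $u$ a top unit eigenvector of $\sum B_j^2$.
- For $\ell_F$, take $\Gamma$ itself.

Summing $\langle S,\mathcal M^{-1}S\rangle$ over orthonormal coordinates of the target gives $\rho_\star$ in each case.

Each target lies in a Euclidean ball of radius $\eta\le1/2$. Read off its estimate from $\widehat\Sigma-I$ and project onto that ball. The squared error does not increase, and it becomes at most one. Because $\Sigma'\preceq(1+\eta)I$, it is then at most $(1+\eta)^2\ell_\star$. This proves (3). $\square$

# D PROOF OF THEOREM 3

This appendix bounds $\rho_v$ by decomposing $vv^\top$ across instances, and matches the bound with a two-point test. Implied constants depend on the design, $\Sigma_0$ and $v$.

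## D.1 Upper bound

Write $vv^\top=\sum_tA_t$, with $A_t$ in the $t$-th summand of $\mathcal A_\alpha$. Fix $\Sigma$ between $\frac12\Sigma_\varepsilon$ and $2\Sigma_\varepsilon$, and put $\widetilde A_t=\Sigma^{1/2}A_t\Sigma^{1/2}$. Then $\widetilde A_t=P_t\widetilde A_tP_t$. Vectors $x\in V$ have $|\Sigma^{1/2}x|^2\le2\varepsilon|x|^2$, and each generator of $\mathcal A_\alpha$ has at least $2-\alpha$ factors in $V$. So $\sum_t\|\widetilde A_t\|_F^2=O(\varepsilon^{2-\alpha})$.

For every symmetric $\Gamma$,
$$(v^\top\Sigma v)\,|u^\top\Gamma u|=\Big|\sum_t\langle\widetilde A_t,P_t\Gamma P_t\rangle\Big|\le\Big(\sum_t\|\widetilde A_t\|_F^2\Big)^{1/2}\|\Gamma\|_{\mathcal M}.$$
Since $\rho_v=\sup_{\Gamma\neq0}(u^\top\Gamma u)^2/\|\Gamma\|_{\mathcal M}^2$ and $v^\top\Sigma v\ge\varepsilon/2$, we get $\rho_v=O(\varepsilon^{-\alpha})$.

With $\eta=1/2$, condition (1) holds for all $r$ beyond a threshold depending only on the design. Theorem 1(i) then gives risk $O(\varepsilon^{-\alpha}/r)$.

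## D.2 Lower bound

Put $\mathcal A_{-1}=\{0\}$. Since $vv^\top\notin\mathcal A_{\alpha-1}$, there is a symmetric $\Delta\perp\mathcal A_{\alpha-1}$ with $v^\top\Delta v=1$. Let $\Sigma'=\Sigma_\varepsilon+10\delta\varepsilon\Delta$. The whitened perturbation $\Gamma=\Sigma_\varepsilon^{-1/2}\Sigma'\Sigma_\varepsilon^{-1/2}-I$ has norm $O(\delta)$, which is at most $1/2$ for $\delta\le\delta_0$.

Take the rows of $H_t$ to be an orthonormal basis of $E_t$ extending one of $V_t$. The form $\Sigma_0$ restricted to $E_t$ has kernel $V_t$, and $\Sigma_\varepsilon\succeq c(\Sigma_0+\varepsilon I)$ for some $c>0$. Hence $H_t\Sigma_\varepsilon H_t^\top\succeq c'\operatorname{diag}(\varepsilon I,I)$ for some $c'>0$, and
$$\|P_t\Gamma P_t\|_F^2=O\Big(\delta^2\big(\|\Delta|_{V_t\times V_t}\|_F^2+\varepsilon\|\Delta|_{V_t\times E_t}\|_F^2+\varepsilon^2\big)\Big).$$
The first restriction vanishes if $\alpha\ge1$, and both vanish if $\alpha=2$. The Kullback–Leibler divergence between the two laws of the data is therefore at most $r\|\Gamma\|_{\mathcal M}^2=O(r\delta^2\varepsilon^\alpha)$.

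An estimator with risk at most $\delta^2$ has relative error below $2\delta$ with probability at least $3/4$ under each law. The two variances are $\varepsilon$ and $(1+10\delta)\varepsilon$, so the two success events are disjoint for small $\delta_0$. The total variation distance is then at least $1/2$, and Pinsker's inequality makes the divergence at least $1/2$. Thus $r=\Omega(\varepsilon^{-\alpha}\delta^{-2})$. $\square$
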